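\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\gm}{\mathbin{\#}}

\title{\bf The convex hull of three Hermitian positive definite matrices\\ and its consequences for data depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A geodesically convex depth region that contains a sample of positive definite matrices also contains its convex hull. We prove three results about this hull, under the affine-invariant metric, for samples of only three matrices. First, in every dimension $d\ge3$, three matrices within distance $R$ of the identity can have a hull that contains the ball of radius $R^\gamma$, with $\gamma=\gamma(d)>0$. Every bounded set therefore lies in the hull of three matrices, whereas for $d=2$ no fixed number of matrices suffices. Second, hulls of three matrices are universal: up to an arbitrarily small error, every compact convex set of matrices is a projection of a section of one of them. Third, the distance to the hull of three matrices is PSPACE-hard to approximate. As a consequence, no depth function combines convex regions, support equal to the hull and polynomial-time projection onto its regions, even for three observations, unless $\mathrm P=\mathrm{PSPACE}$.
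\end{abstract}

\section{Introduction}\label{sec:1}
Collections of covariance matrices, spectral density matrices and diffusion tensors are samples in the space of Hermitian positive definite (HPD) matrices. A data depth orders such a sample from the center outwards, and its upper level sets serve as central regions and as confidence regions. For vectors, the halfspace, zonoid and peeling depths all have convex regions, the outermost of which is the convex hull of the data (Mosler, 2002). To carry these constructions over to matrices, one needs to know what the convex hull of a sample of matrices is.

Chau, Ombao and von Sachs (2017) developed data depth for HPD matrices under the affine-invariant metric. They set aside the simplicial and peeling depths because of the cost of computing hulls, and proposed an intrinsic zonoid depth that is evaluated by a linear program. They describe the hull as the set of weighted intrinsic means of the sample (their Section 2.1 and Lemma 3.2), and they treat the zonoid regions as geodesically convex (proof of their Theorem 3.1). This would give a depth with the geometry of the Euclidean zonoid depth and the same low cost. We ask whether any depth can achieve this. The answer is negative already for three observations.

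The hull of three points is a classical source of difficulty in curved spaces (Berger, 2003, Note 6.1.3.1). It need not be a surface (Bessenyei et al., 2020), and it can be larger than the set of weighted means (Goodwin et al., 2024). For generic Riemannian metrics it is full-dimensional and not closed (Lytchak and Petrunin, 2022). In spaces of phylogenetic trees its dimension can be arbitrarily large (Lin et al., 2017). In specially constructed singular spaces of non-positive curvature, even its closure can be non-compact (Goodwin, 2026; Lytchak, 2026). In hyperbolic space, by contrast, the volume of the hull of $n$ points is at most a constant times $n$ (Benjamini and Eldan, 2012). For positive definite matrices, Fletcher et al.\ (2009) point out that no finite description of the hull is known, and replace it by an intersection of horoballs. Lubiw et al.\ (2020) compute hulls in a class of two-dimensional complexes.

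Our main contribution is to determine how large, how complicated and how hard to compute the hull of three HPD matrices can be. Theorem \ref{thm:size} shows that in each fixed dimension $d\ge3$ it can contain arbitrarily large balls, and that its volume can grow faster than any power of its diameter. Theorem \ref{thm:univ} shows that three matrices of size $O(nd)$ can reproduce the hull of any $n$ matrices of size $d$. Theorem \ref{thm:hard} uses this to prove PSPACE-hardness for three matrices. For two matrices the hull is a segment, so the number three is optimal in each statement.

The closest precursor of Theorem \ref{thm:size} is the rigidity theorem of Kleiner and Leeb (2006) and Quint (2005): a proper convex subset of an irreducible symmetric space of higher rank has no Zariski dense group of symmetries. Like Kleiner and Leeb, we exploit the projective geometry at infinity, but we have no group and we need quantitative bounds. The construction behind Theorem \ref{thm:univ} is inspired by Naimark's dilation. The link between convexity and martingales goes back to \'Emery and Mokobodzki (1991), and the games used for Theorem \ref{thm:hard} are those of Papadimitriou (1985) and Condon et al.\ (1997).

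Section \ref{sec:2} collects the geometric tools. Section \ref{sec:3} treats the size and the shape of convex depth regions, and Section \ref{sec:4} their computation. The proofs of the three theorems are in the Appendix.

\section{Preliminaries}\label{sec:2}
\subsection{Geometry of HPD matrices}
Let $\M_d$ be the space of $(d\times d)$ HPD matrices, with distance and geodesics
\[
\delta(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|_F,\qquad x\gm_t y=x^{1/2}(x^{-1/2}yx^{-1/2})^t x^{1/2}.
\]
All results and proofs also apply to real symmetric matrices. We write $x[v]=v^*xv$, $\preceq$ for the Loewner order, $\oplus$ for the direct sum, and $B(y,r)$ for the closed ball. A \emph{flat} is a set congruent to the positive diagonal matrices; it is a Euclidean space in logarithmic coordinates. Convexity always means geodesic convexity. We use the following standard facts (Bhatia, 2007, Chapters 4 and 6).

\begin{itemize}
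\item[\textbf{G.1}] $\delta(x\gm_t y,x'\gm_t y')\le(1-t)\delta(x,x')+t\delta(y,y')$. In particular, the distance to a convex set is a convex function.
\item[\textbf{G.2}] The operation $\gm_t$ commutes with congruences, inversion and direct sums. It is monotone for $\preceq$, and $(e^\alpha x)\gm_t(e^\beta y)=e^{(1-t)\alpha+t\beta}\,x\gm_t y$.
\item[\textbf{G.3}] $p^*(x\gm_t y)p\preceq(p^*xp)\gm_t(p^*yp)$ if $p$ has full column rank. Hence $\log x[v]$ and $\log x^{-1}[v]$ are convex in $x$.
\item[\textbf{G.4}] If $\delta(x,y)\le r$, then $e^{-r}x\preceq y\preceq e^rx$. Conversely, these two inequalities imply $\delta(x,y)\le r\sqrt d$.
\item[\textbf{G.5}] If every point of $B(y,r+s)$ is within distance $s$ of a closed convex set $C$, then $B(y,r)\subseteq C$.
\end{itemize}
For \textbf{G.5}, take $z\in B(y,r)\setminus C$ and prolong by length $s$ the geodesic from the nearest point of $C$ to $z$. The endpoint is at distance more than $s$ from $C$.

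\subsection{Convex hulls and martingales}
We write $\conv(S)$ for the smallest \emph{closed} convex set containing $S$. A \emph{geodesic expression} $\cE$ is a finite formula built from variables $x_j$ with the operations $\gm_t$, $0\le t\le1$. Its \emph{weight vector} is defined by $w(x_j)=e_j$ and $w(\cE'\gm_t\cE'')=(1-t)w(\cE')+tw(\cE'')$. The values $\cE(x)$ of all expressions form a dense subset of $\conv\{x_j\}$. By induction, for convex $f$ and $w=w(\cE)$,
\begin{equation}\label{eq:jensen}
f(\cE(x))\le\sum_j w_jf(x_j),\qquad \delta(\cE(x),\cE(x'))\le\sum_j w_j\delta(x_j,x_j').
\end{equation}
If all $x_j$ lie in one flat, then $\cE(x)$ is their average with weights $w$ in that flat.

\begin{lemma}\label{lem:mart}
For each expression $\cE$ there is a random process of expressions $(\cE_t)_{t\ge0}$, which starts at $\cE$ and stops at a single variable at a finite time $\zeta$, with the following properties. The processes $Z_t=\cE_t(x)$ and $W_t=w(\cE_t)$ are continuous, $W_t$ is a martingale, and $f(Z_t)$ is a bounded submartingale for every continuous convex $f$.
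\end{lemma}
\begin{proof}
If $\cE=\cE'\gm_s\cE''$, let $s$ perform a Brownian motion until it reaches $0$ or $1$. Then continue in the same way with $\cE'$ or $\cE''$, respectively. In each stage, $W$ is an affine function and $f(Z)$ a convex function of the Brownian motion.
\end{proof}

\section{Convex depth regions for three matrices}\label{sec:3}
\subsection{Depth properties}
Let $\mathrm D(\nu_n,y)$ be a depth of $y\in\M_d$ with respect to the empirical distribution $\nu_n$ of a sample $S$. We consider three properties, all of which hold for the Euclidean zonoid and halfspace depths.

\medskip\noindent
\textbf{C.1} \emph{(Convex regions)} Each region $\{y:\mathrm D(\nu_n,y)\ge\alpha\}$ is closed and convex.

\noindent
\textbf{C.2} \emph{(Positivity on the sample)} $\mathrm D(\nu_n,x)>0$ for each $x\in S$.

\noindent
\textbf{C.3} \emph{(Vanishing outside the hull)} $\mathrm D(\nu_n,y)=0$ for $y\notin\conv(S)$.

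\medskip\noindent
Call the region at level $\min_{x\in S}\mathrm D(\nu_n,x)$ the \emph{sample region}. Under \textbf{C.1} it contains $\conv(S)$. Under \textbf{C.1}--\textbf{C.3} it equals $\conv(S)$ and is the support of the depth. The results below therefore apply regardless of how the depth is constructed.

\subsection{The size of the hull}
\begin{theorem}\label{thm:size}
For every $d\ge3$ there is a constant $\gamma>0$ such that, for all sufficiently large $R$, there are $a,b,c\in B(\Id,R)\subset\M_d$ with
\[
\conv\{a,b,c\}\supseteq B(\Id,R^\gamma).
\]
In particular, every bounded subset of $\M_d$ lies in the convex hull of three matrices.
\end{theorem}

Balls in $\M_d$ have exponential volume growth, so these hulls have volume at least $\exp(\mathrm{const}\cdot R^\gamma)$. In a Euclidean space of the same dimension, $d^2+1$ points are needed to enclose any ball.

\begin{remark}
The theorem fails for $d=2$, for any fixed number $n$ of matrices. The map $x\mapsto x/\sqrt{\det x}$ sends $\M_2$ onto a hyperbolic space of curvature $-1/2$, geodesics to geodesics, and balls onto balls of the same radius. Hyperbolic halfspaces are convex. If the hull of the $n$ images contains $B(o,r)$, then every halfspace at distance $r-1$ from $o$ contains one of them. Such a halfspace is seen from $o$ under an angle $O(e^{-r/\sqrt2})$, which forces $r=O(\log n)$.
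\end{remark}

\begin{cor}
Let $d\ge3$, and let $K\subset\M_d$ be bounded.
\begin{enumerate}
\item[(i)] There is a sample of three matrices whose sample region contains $K$ for every depth satisfying \textbf{C.1}.
\item[(ii)] The intrinsic zonoid depth does not satisfy \textbf{C.1}, and the set of weighted intrinsic means is in general not the convex hull.
\item[(iii)] If $X_1,X_2,X_3$ are i.i.d.\ with full support, then $K\subseteq\conv\{X_1,X_2,X_3\}$ with positive probability. Thus the simplicial depth based on triples is positive everywhere.
\end{enumerate}
\end{cor}
\begin{proof}
Part (i) is immediate. The intrinsic zonoid depth of three matrices is positive at the observations. It vanishes outside their set of weighted means, which is a smooth image of a triangle and has no interior. This gives (ii). By \eqref{eq:jensen} and \textbf{G.5}, moving $a,b,c$ by at most $1$ leaves $B(\Id,R^\gamma-1)$ inside the hull, which gives (iii).
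\end{proof}

\subsection{The shape of the hull}
When the dimension is allowed to grow, three matrices can also reproduce a given convex set. Let $\Delta_N$ be the simplex of probability vectors $(w_0,\dots,w_N)$.

\begin{theorem}\label{thm:univ}
Let $x_0,\dots,x_N\in\M_d$ with $N\ge1$, let $0<\varepsilon\le1/10$, and put $D=(2d+1)(N+1)+1$. There are $a,b,c\in\M_D$ and a map
\[
\iota:\M_d\times\Delta_N\to\M_D,\qquad \iota(y,w)=e^{\ell(w)}(y\oplus y^{-1})\oplus\varphi(w),
\]
where $\ell$ is linear and $\varphi$ is an affine map into a flat, such that:
\begin{enumerate}
\item[(i)] $\delta\big(\iota(\cE(x),w(\cE)),\conv\{a,b,c\}\big)\le\varepsilon$ for every geodesic expression $\cE$;
\item[(ii)] if $\delta\big(\iota(y,w),\conv\{a,b,c\}\big)\le r\le1/2$, then $\delta\big(y,\conv\{x_0,\dots,x_N\}\big)\le(5\varepsilon+2r)\sqrt d$.
\end{enumerate}
The matrices $a,b,c$ and $\iota(\Id,w)$ are given by explicit formulas. Their distances to $\Id$ are polynomial in $d$, $N$, $1/\varepsilon$ and $\max_j\delta(\Id,x_j)$.
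\end{theorem}

The map $\iota$ sends geodesics to geodesics, and multiplies distances on each slice $\M_d\times\{w\}$ by $\sqrt2$. Applying the theorem to an $\varepsilon$-net gives the following statement.

\begin{cor}[Universality]
For every compact convex $K\subset\M_d$ and $0<\varepsilon\le1/10$, there are three matrices $a,b,c$ and a map $\iota$ as above such that the set
\[
\big\{y\in\M_d:\ \delta\big(\iota(y,w),\conv\{a,b,c\}\big)\le\varepsilon\text{ for some }w\big\}
\]
is within Hausdorff distance $7\varepsilon\sqrt d$ of $K$.
\end{cor}

Thus every bounded convex depth region, of any distribution, is approximately a projected section of the sample region of three observations. The idea of the proof is that a single geodesic $a\gm_t b$ can display each $x_j$ in turn in its upper left corner, up to a scalar. A short step towards a distant matrix $c$ then detaches this corner from the rest of the matrix.

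\section{Computational effort}\label{sec:4}
Matrices are now given by rational entries written in binary, and their dimension is part of the input.

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1$. Given real symmetric positive definite matrices $a,b,c,y$, it is PSPACE-hard to distinguish between
\[
\delta\big(y,\conv\{a,b,c\}\big)\le\varepsilon\qquad\text{and}\qquad\delta\big(y,\conv\{a,b,c\}\big)\ge1/\varepsilon .
\]
\end{theorem}

\begin{cor}
For every depth satisfying \textbf{C.1}--\textbf{C.3} in all dimensions, approximating the distance to its support within any constant additive error, or any constant factor, is PSPACE-hard for samples of size three.
\end{cor}

\begin{remark}
The class PSPACE contains NP and coNP. Theorem \ref{thm:hard} therefore excludes more than fast algorithms. Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither of its two alternatives has short, efficiently checkable certificates in general. In Euclidean space, Carath\'eodory's theorem and separating hyperplanes provide such certificates.
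\end{remark}

\section{Concluding remarks}
A practical depth for HPD matrices has to give up one of the properties \textbf{C.1}--\textbf{C.3}. The intrinsic zonoid depth gives up convexity. The geodesic distance depth of Chau et al.\ (2017) keeps convexity but is positive outside the hull. Depths built from horoballs (Fletcher et al., 2009; Jiang et al., 2026) also avoid the geodesic hull. Theorem \ref{thm:size} applies to all depths with convex regions, and it already applies to $3\times3$ diffusion tensors.

Several questions remain open. We have not optimized the exponent $\gamma$, and we do not know the true growth rate of the largest inscribed ball. Theorems \ref{thm:univ} and \ref{thm:hard} need growing dimension, and the sections in Theorem \ref{thm:univ} are approximate rather than exact. All three theorems describe extreme samples, and the hull of a typical triple of Wishart matrices is still to be understood.

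\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Benjamini, I. and R. Eldan (2012). Convex hulls in the hyperbolic space. \emph{Geom. Dedicata} 160.
\item Berger, M. (2003). \emph{A Panoramic View of Riemannian Geometry}. Springer.
\item Bessenyei, M., D. Cs. Kert\'esz and R. L. Lovas (2020). A sandwich with segment convexity. arXiv:2009.13400.
\item Bhatia, R. (2007). \emph{Positive Definite Matrices}. Princeton University Press.
\item Chau, J., H. Ombao and R. von Sachs (2017). Intrinsic data depth for Hermitian positive definite matrices. arXiv:1706.08289.
\item Condon, A., J. Feigenbaum, C. Lund and P. Shor (1997). Random debaters and the hardness of approximating stochastic functions. \emph{SIAM J. Comput.} 26.
\item \'Emery, M. and G. Mokobodzki (1991). Sur le barycentre d'une probabilit\'e dans une vari\'et\'e. \emph{S\'eminaire de Probabilit\'es} XXV.
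\item Fletcher, P. T., J. Moeller, J. M. Phillips and S. Venkatasubramanian (2009). Computing hulls and centerpoints in positive definite space. arXiv:0912.1580.
\item Goodwin, A. (2026). A finite set with noncompact closed convex hull in a Hadamard space. arXiv:2609.06455.
\item Goodwin, A., A. S. Lewis, G. L\'opez-Acedo and A. Nicolae (2024). Recognizing weighted means in geodesic spaces. arXiv:2406.03913.
\item Jiang, Y., X. Chang and C. Mostajeran (2026). Horospherical depth and Busemann median on Hadamard manifolds. arXiv:2604.18242.
\item Kleiner, B. and B. Leeb (2006). Rigidity of invariant convex sets in symmetric spaces. \emph{Invent. Math.} 163.
\item Lin, B., B. Sturmfels, X. Tang and R. Yoshida (2017). Convexity in tree spaces. \emph{SIAM J. Discrete Math.} 31.
\item Lubiw, A., D. Maftuleac and M. Owen (2020). Shortest paths and convex hulls in 2D complexes with non-positive curvature. \emph{Comput. Geom.} 89.
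\item Lytchak, A. (2026). Non-compact convex hulls in CAT(0) spaces revisited. arXiv:2609.12189.
\item Lytchak, A. and A. Petrunin (2022). About every convex set in any generic Riemannian manifold. \emph{J. Reine Angew. Math.} 782.
\item Mosler, K. (2002). \emph{Multivariate Dispersion, Central Regions and Depth}. Springer.
\item Papadimitriou, C. H. (1985). Games against nature. \emph{J. Comput. System Sci.} 31.
\item Quint, J.-F. (2005). Groupes convexes cocompacts en rang sup\'erieur. \emph{Geom. Dedicata} 113.
\item Shamir, A. (1992). IP = PSPACE. \emph{J. ACM} 39.
\end{list}
\end{small}

\section{Appendix: Proofs}
Notation introduced in each subsection is local to it.

\subsection{Proof of Theorem \ref{thm:size}}
Implied constants depend only on $d$ and on the matrices $H,H'$ fixed below. Let $\mathbb K=\mathbb Q(\mathrm i)$, or $\mathbb K=\mathbb Q$ in the real case.

\paragraph{Adapted bases.}
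A basis $b=(b_1,\dots,b_d)$ is \emph{adapted} to a Hermitian matrix $X$, with \emph{values} $x\in\mathbb R^d$, if for every $\tau$ the spectral subspace of $X$ for $[\tau,\infty)$ is $\spn\{b_i:x_i\ge\tau\}$. Each pair $(b,x)$ determines exactly one $X$. View $b$ as a matrix, and put $[b;x]=b\diag(e^x)b^*$ and $\chi(b)=1+\log\max(\|b\|,\|b^{-1}\|)$. Then
\begin{equation}\label{eq:ray}
\delta\big([b;tx],\exp(tX)\big)=O(\chi(b))\qquad\text{uniformly in }t\ge0.
\end{equation}
Indeed, Gram--Schmidt orthogonalization in order of decreasing values gives $b=um$, where $u$ is unitary, $X=u\diag(x)u^*$, and $m_{ji}=0$ unless $x_j\ge x_i$. The distance in \eqref{eq:ray} is $\delta(gg^*,\Id)$, with $g=\diag(e^{-tx/2})\,m\diag(e^{tx/2})$. The entries of $g^{\pm1}$ are bounded in modulus by those of $m^{\pm1}$.

We repeatedly use the following observation. A lower unitriangular basis is adapted to $\diag(x)$, with values $x$, whenever $x$ is nondecreasing. The same holds for an upper unitriangular basis whenever $x$ is nonincreasing.

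\paragraph{The three matrices.}
Let $\lambda_i=(d+1)/2-i$. Choose $h_1>\dots>h_d$ with $\sum_ih_i\ne0$, such that the numbers $(\lambda_i-\lambda_j)/(h_i-h_j)$, $i<j$, are distinct. Let $H=\diag(h)$. Let $H'$ have eigenvalues $\lambda$, and let $F_k$ be the span of its top $k$ eigenvectors. We choose the flag $F$ so that:
\begin{itemize}
\item $H'$ has an adapted upper unitriangular basis $b^+$ with values $-\lambda$, and for each $k$ all $k\times k$ minors in the first $k$ rows of $b^+$ are nonzero;
\item $H'$ has an adapted lower unitriangular basis $b^-$ with values $\lambda$, and for each $k$ all $k\times k$ minors in the last $k$ rows of $b^-$ are nonzero.
\end{itemize}
Each condition defines a Zariski open set of flags, which is nonempty, as Pascal's matrix shows. Both are invariant under rescaling the coordinates. We may therefore take $F$ defined over $\mathbb K$, with $F_1=\spn(1,\dots,1)$, and with $F_2$ containing a vector $(0,1,\alpha_0,\dots)$. In the complex case we take $\alpha_0\notin\mathbb R$, so that $\mathbb K=\mathbb Q(\alpha_0)$. Put
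\[
C_R=\conv\{\exp(RH),\ \exp(-RH),\ \exp(RH')\},
\]
and note that $\Id\in C_R$. It suffices to prove $C_R\supseteq B(\Id,R^\gamma)$ for large $R$, since a constant factor in $R$ can be absorbed by decreasing $\gamma$.

Call a Hermitian matrix $X$ \emph{$(\ell,\epsilon)$-reachable} if $\delta(\exp(tX),C_R)\le\epsilon$ for all $R>0$ and $0\le t\le R/\ell$. Call it \emph{reachable} if this holds for some $\ell$ and $\epsilon$. The matrices $\pm H$ and $H'$ are reachable, and multiplying $X$ by $s>0$ multiplies $\ell$ by $s$.

If $b$ is adapted to both $X$ and $Y$, with values $x$ and $y$, let $X\boxplus Y$ be the matrix determined by $(b,x+y)$. For commuting matrices, a common eigenbasis gives $X\boxplus Y=X+Y$. Since $[b;t(x+y)]$ is the midpoint of $[b;2tx]$ and $[b;2ty]$, \eqref{eq:ray} and \textbf{G.1} give
\begin{equation}\label{eq:sum}
X,Y\text{ are }(\ell,\epsilon)\text{-reachable}\quad\Longrightarrow\quad X\boxplus Y\text{ is }\big(2\ell,\epsilon+O(\chi(b))\big)\text{-reachable}.
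\end{equation}

\paragraph{Step 1: all real diagonal matrices are reachable.}
For $t>0$, let $p(t)$ be the vector $th-\lambda$ sorted in nonincreasing order. The reachable matrix $tH\boxplus H'$ has basis $b^+$ and values $th-\lambda$. Sort the columns of $b^+$ by these values. By the condition on minors, the sorted matrix has an LU factorization. So $tH\boxplus H'$ has an adapted lower unitriangular basis with values $p(t)$.

This basis is also adapted to $-sH$ for $s>0$. For large $s$ the vector $p(t)-sh$ is increasing, so $\diag(p(t)-sh)$ is reachable. Adding $sH$ shows that $\diag p(t)$ is reachable. The same argument, starting from $(-tH)\boxplus H'$ and $b^-$ and reversing the order of the coordinates, shows that $-\diag p(t)$ is reachable. Hence the reachable diagonal matrices contain the linear span of the $\diag p(t)$.

The function $p$ is piecewise linear. As $t$ increases from $0$ to $\infty$, the order of the entries of $th-\lambda$ is reversed, by one adjacent transposition at a time. Every transposition of positions $(k,k+1)$ must occur, and when it does, $p'$ jumps by a nonzero multiple of $e_k-e_{k+1}$. For large $t$ we have $p'=h$, and $\sum_i h_i\ne0$. So the vectors $p(t)$ span $\mathbb R^d$.

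\paragraph{Step 2: sums and intersections of subspaces.}
Let $X$ have eigenvalues $x_1\ge\dots\ge x_d$, and fix a corresponding flag of eigenvectors. Gaussian elimination with partial pivoting gives a basis $b$ of this flag which, after a permutation of the coordinates, is lower unitriangular with entries of modulus at most $1$. Thus $\chi(b)=O(1)$. Whenever $x'-x$ is nondecreasing, the matrix determined by $(b,x')$ equals $X\boxplus Y$, where $Y$ is a diagonal matrix whose entries are those of $x'-x$ in some order.

Write $P_V$ for the orthogonal projection onto $V$. Taking $X=H'$ and $x'=(1,\dots,1,0,\dots,0)$ shows that each $P_{F_k}$ is reachable. Projections onto coordinate subspaces are reachable by Step 1.

Now let $V,V'$ be subspaces with bases over $\mathbb K$ of bit size at most $\beta$. As $d$ is fixed, linear algebra gives bases of $V\cap V'$ and $V+V'$ of bit size $O(\beta)$. It also gives a basis $b$ adapted to both $P_V$ and $P_{V'}$ with $\chi(b)=O(\beta)$. The matrix $X=P_V\boxplus P_{V'}$ has eigenvalues in $\{2,1,0\}$, with spectral subspaces $V\cap V'\subseteq V+V'$. Subtracting $1$ from its first $\dim(V+V')$ values gives $P_{V\cap V'}$. Subtracting $1$ from its first $\dim(V\cap V')$ values gives $P_{V+V'}$. Only finitely many diagonal matrices $Y$ occur here. By \eqref{eq:sum}, for $\ell\ge1$,
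\begin{equation}\label{eq:lattice}
P_V,P_{V'}\text{ are }(\ell,\epsilon)\text{-reachable}\quad\Longrightarrow\quad P_{V\cap V'},P_{V+V'}\text{ are }\big(O(\ell),\epsilon+O(\beta)\big)\text{-reachable}.
\end{equation}

\paragraph{Step 3: rational subspaces.}
We use von Staudt's classical constructions, which require $d\ge3$. Write $\langle\cdot\rangle$ for the span, and put $L_{ij}(\alpha)=\langle e_i+\alpha e_j\rangle$. For distinct $i,j,k$,
\begin{align*}
L_{ik}(-\alpha\alpha')&=\big(L_{ij}(\alpha)+L_{jk}(\alpha')\big)\cap\langle e_i,e_k\rangle,\\
L_{ik}(\alpha-\alpha')&=\Big(\big[(L_{ik}(\alpha)+\langle e_j\rangle)\cap(L_{ij}(1)+\langle e_k\rangle)\big]+L_{jk}(\alpha')\Big)\cap\langle e_i,e_k\rangle,
\end{align*}
and $L_{ji}(1/\alpha)=L_{ij}(\alpha)$. The lines $L_{ij}(1)$ and $L_{23}(\alpha_0)$ are obtained from $F_1$, $F_2$ and the coordinate subspaces. Thus each field operation, and each change of the index pair, costs a bounded number of sums and intersections. Moreover,
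\[
\langle(1,\alpha_2,\dots,\alpha_d)\rangle=\bigcap_{j\ge2}\big(L_{1j}(\alpha_j)+\langle e_l:l\ne1,j\rangle\big).
\]

An integer with $O(r)$ bits is computed from $1$ by an arithmetic formula of depth $O(\log r)$: split its digits into halves recursively, and obtain the powers $2^{2^k}$ by repeated squaring. So consider a subspace $V$ spanned by vectors over $\mathbb K$ of bit size $O(r)$ with nonzero first coordinates. It is obtained from $F_1$, $F_2$ and the coordinate subspaces by a formula in $+$ and $\cap$ of depth $O(\log r)$. Each level multiplies the bit size and the parameter $\ell$ by at most a constant. By \eqref{eq:lattice}, $P_V$ is $(r^{O(1)},r^{O(1)})$-reachable for $r\ge2$.

\paragraph{Step 4: the ball.}
Let $r\ge2$ and $\exp X\in B(\Id,r)$. Write $X=u\diag(x)u^*$ with $u$ unitary and $x$ nonincreasing. Round the columns of $u$ to $O(r)$ bits, keeping the first coordinates nonzero, and orthonormalize them. This gives a unitary $u'$ such that $e^r\|u'-u\|$ is below any prescribed constant. We can thus arrange that $X'=u'\diag(x)u'^*$ satisfies $\delta(\exp X,\exp X')\le1/2$.

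Let $V_k$ be the span of the first $k$ columns of $u'$. Then
\[
X'=x_d\Id+\sum_{k<d}(x_k-x_{k+1})P_{V_k}
\]
is a sum of commuting matrices. By Steps 1 and 3, $X'$ is $(r^A,r^A)$-reachable for a constant $A$. The function $t\mapsto\delta(\exp(tX'),C_R)$ is convex, vanishes at $0$, and is at most $r^A$ at $t=R/r^A$. If $R\ge2r^{2A}$, it is therefore at most $1/2$ at $t=1$. So every point of $B(\Id,r)$ is within distance $1$ of $C_R$, and \textbf{G.5} gives $B(\Id,r-1)\subseteq C_R$. This proves the claim for any $\gamma<1/(2A)$. \qed

\subsection{Proof of Theorem \ref{thm:univ}}
\paragraph{A dilation.}
Let $g_0,\dots,g_N\in\M_k$ satisfy $e^{-\Gamma}\Id\preceq g_j\preceq e^\Gamma\Id$, with $\Gamma\ge1$. For $v=(v_0,\dots,v_N)\in(\mathbb C^k)^{N+1}$, use the coordinates $u_0=v_0$ and $u_i=v_i-v_{i-1}$ for $i\ge1$. We identify Hermitian forms in $v$ with their matrices \emph{in the coordinates $u$}. Put $q_j(s)=2js-j^2=s^2-(s-j)^2$. For $\kappa,M>0$, define
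\[
X_s[v]=\sum_{j=0}^Ne^{\kappa q_j(s)}g_j[v_j]\quad(0\le s\le N),\qquad C[v]=|u_0|^2+e^M\sum_{i=1}^N|u_i|^2 .
\]
Since each $q_j$ is affine, $X_s=X_0\gm_{s/N}X_N$. For $0<\theta<1$ and integers $0\le j\le N$, define
\[
Y_j[v]=e^{\kappa j^2}g_j[u_0]+e^{\theta M}\sum_{i=1}^NB_{ji}[u_i],\qquad
B_{ji}=\begin{cases}e^{\kappa q_i(j)}g_i,&i>j,\\ e^{\kappa q_{i-1}(j)}g_{i-1},&i\le j.\end{cases}
\]

\begin{lemma}\label{lem:dil}
Whenever the right-hand side is at most $1$,
\[
\delta(X_j\gm_\theta C,Y_j)\le\sqrt{k(N+1)}\Big(6e^{\Gamma-\kappa/2}+\theta\big(\kappa N^2+\Gamma+\log(2N+2)\big)+4\sqrt N\,e^{\kappa N^2+\Gamma-\theta M/2}\Big).
\]
\end{lemma}
\begin{proof}
By \textbf{G.4}, if the norms defined by two forms have ratio in $[1-\sigma,1+\sigma]$, with $\sigma\le1/2$, then the forms are at distance at most $4\sigma\sqrt{k(N+1)}$. Put
\[
G_t[v]=e^{\kappa j^2}g_j[v_j]+e^{tM}\sum_{i=1}^NB_{ji}[u_i].
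\]
These forms are block diagonal in the coordinates $(v_j,u_1,\dots,u_N)$, so $G_\theta=G_0\gm_\theta G_1$. We make three comparisons, which give the three terms of the bound.

First, $G_0[v]=X_j[v-Pv]$, where $(Pv)_j=0$ and, for $i\ne j$, $(Pv)_i=v_{i'}$ with $i'$ the neighbor of $i$ in the direction of $j$. We have $q_{i'}(j)\ge q_i(j)+1$, and each $i'$ occurs at most twice. Hence $X_j[Pv]\le2e^{2\Gamma-\kappa}X_j[v]$, which bounds $\delta(X_j,G_0)$.

Second, $|q_i(j)|\le N^2$ and $|v_j-u_0|^2\le N\sum_{i\ge1}|u_i|^2$. So $G_1$ and $C$ agree up to a factor $(2N+2)e^{\kappa N^2+\Gamma}$, independently of $M$. This bounds $\theta\,\delta(C,G_1)$.

Third, $e^{\kappa j^2}g_j[v_j-u_0]\le Ne^{2\kappa N^2+2\Gamma-\theta M}Y_j[v]$, which bounds $\delta(G_\theta,Y_j)$. Now apply \textbf{G.1} and the triangle inequality.
\end{proof}

The matrices $Y_j$ are block diagonal. For $i\ge1$, the $i$-th block of each $Y_j$ is a positive multiple of $g_{i-1}$ or $g_i$. These two matrices are simultaneously diagonalizable by congruence, so the $i$-th blocks lie in a common flat. For an expression $\cE$ with weights $w$, it follows that
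\begin{equation}\label{eq:block}
\cE(Y_0,\dots,Y_N)=e^{\kappa m(w)}\cE(g)\oplus\psi(w),\qquad m(w)=\sum_jw_jj^2,
\end{equation}
where $\psi$ is an affine map into a flat. Explicitly, if $B_{ji}$ has scalar factor $e^{\tau_{ji}}$, then the $i$-th block of $\psi(w)$ is
\[
\exp\Big(\theta M+\sum_jw_j\tau_{ji}\Big)\;g_{i-1}\gm_{w_0+\dots+w_{i-1}}g_i .
\]

\paragraph{The three matrices.}
We use two copies of the dilation, with the same $\theta$. The first has $g_j=x_j\oplus x_j^{-1}$ and parameters $\kappa,M$. The second, marked by primes, has $k=1$, all $g_j'=1$, and parameters $\kappa',M'$. Define
\[
a=X_0\oplus X_0'\oplus1,\qquad b=X_N\oplus X_N'\oplus1,\qquad c=C\oplus C'\oplus e^{1/\theta},
\]
\[
\iota(y,w)=\Big(e^{\kappa m(w)}(y\oplus y^{-1})\oplus\psi(w)\Big)\oplus\Big(e^{\kappa'm(w)}\oplus\psi'(w)\Big)\oplus e .
\]
With one more parameter $\eta>0$, choose $\kappa,\kappa',\theta,M',\eta,M$, in this order, so that the bound in Lemma \ref{lem:dil} is at most $\varepsilon/2$ for both copies and
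\begin{gather*}
\kappa'\ge\kappa\big(1+\log(N+1)\big)/\varepsilon,\qquad2\theta\Gamma\le\varepsilon,\\
\eta\le\theta/4,\qquad\eta\,\delta(X_0',C')\le1,\qquad\eta\big(\Gamma+\log(N+1)\big)\le\varepsilon,\\
\eta M\ge2\kappa N^2+2\Gamma+\log(2N/\varepsilon^2).
\end{gather*}
All of $\kappa,\kappa',1/\theta,M',1/\eta,M$ can be taken polynomial in $d,N,\Gamma$ and $1/\varepsilon$.

\paragraph{Proof of (i).}
By Lemma \ref{lem:dil}, the point $(a\gm_{j/N}b)\gm_\theta c$ is within $\varepsilon$ of $Y_j\oplus Y_j'\oplus e$. Apply $\cE$ to both families, and use \eqref{eq:jensen} and \eqref{eq:block}.

\paragraph{Proof of (ii).}
We construct a convex function that detects the distance to the original hull. For $p\in\M_{2d}$, put
\[
f(p)=\min\big\{\tau:\ p\preceq e^\tau g^{-1}\text{ for some }g\in\conv\{g_0,\dots,g_N\}\big\}.
\]
By \textbf{G.2}, $f$ is convex and monotone, and $f(e^sp)=f(p)+s$. Let $U(Z)$ be the upper left $(2d\times2d)$ block of $Z^{-1}$, and let $Z'_{00}$ be the upper left entry of $Z'$. Define
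\[
\Phi(Z\oplus Z'\oplus z'')=f(U(Z))+\frac{\kappa}{\kappa'}\log Z'_{00}.
\]
By \textbf{G.3} and \textbf{G.4}, $\Phi$ is convex and $2$-Lipschitz. The terms in $m(w)$ cancel in
\begin{equation}\label{eq:phi}
\Phi(\iota(y,w))=f(y^{-1}\oplus y).
\end{equation}

Let $z=\cE(a,b,c)$ be within distance $r'<3/4$ of $\iota(y,w)$. We claim that $\Phi(z)\le5\varepsilon$. Run the process of Lemma \ref{lem:mart}, with weights $(W^a,W^b,W^c)$. The last diagonal entry gives $|W_0^c/\theta-1|\le r'$, so $\eta<W_0^c\le2\theta$. Let $T$ be the first time at which $W^c=\eta$, or $T=\zeta$ if there is no such time. In the second case the process ends at $c$. This has probability at most $2\theta$, and $\Phi(c)=f(\Id)\le\Gamma$.

Suppose now that $W_T^c=\eta$, and let $Z$ and $Z'$ be the first two blocks at time $T$. Put $s=NW_T^b$. Choose $j$ maximizing $q_j(s)$, and write $q=q_j(s)\in[0,N^2]$.

In the second copy, replacing $C'$ by $X_0'$ turns $Z'$ into $X_s'$. By \eqref{eq:jensen}, this moves $Z'$ by at most $1$. The entry $Z'_{00}$ is the value of the form at $v=(1,\dots,1)$, so
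\begin{equation}\label{eq:scalar}
\log Z'_{00}\le\kappa'q+\log(N+1)+1 .
\end{equation}

For the first copy, fix a unit vector $\xi\in\mathbb C^{2d}$. Let $\xi_j=(\xi,\dots,\xi,0,\dots,0)$, with $j+1$ copies of $\xi$. In the coordinates $u$, this vector represents the functional $v\mapsto\xi^*v_j$. Consequently,
\begin{gather*}
X_t^{-1}[\xi_j]=e^{-\kappa q_j(t)}g_j^{-1}[\xi],\qquad C^{-1}[\xi_j]\le N+1,\\
X_t^{-1}[\xi_j-\xi_0]\le2e^{\kappa N^2+\Gamma},\qquad C^{-1}[\xi_j-\xi_0]\le Ne^{-M}.
\end{gather*}
Also $X_0^{-1}[\xi_j]\ge e^{-\Gamma}$. Apply \eqref{eq:jensen} to the logarithms of these quantities. With the choice of $\eta$ and $M$, we obtain
\begin{align*}
Z^{-1}[\xi_j]&\le e^{\eta(\Gamma+\log(N+1))}e^{-\kappa q}g_j^{-1}[\xi]\le e^\varepsilon e^{-\kappa q}g_j^{-1}[\xi],\\
Z^{-1}[\xi_j-\xi_0]&\le2Ne^{\kappa N^2+\Gamma-\eta M}\le\varepsilon^2e^{-\kappa q}g_j^{-1}[\xi].
\end{align*}
The triangle inequality gives $U(Z)[\xi]=Z^{-1}[\xi_0]\le e^{3\varepsilon-\kappa q}g_j^{-1}[\xi]$. As $\xi$ was arbitrary, $f(U(Z))\le3\varepsilon-\kappa q$. Together with \eqref{eq:scalar}, this shows that $\Phi\le4\varepsilon$ at time $T$.

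Optional stopping now gives $\Phi(z)\le4\varepsilon+2\theta\Gamma\le5\varepsilon$, as claimed. Letting $r'$ decrease to $r$ in \eqref{eq:phi}, we get $f(y^{-1}\oplus y)\le\tau:=5\varepsilon+2r$. The elements of $\conv\{g_j\}$ are the matrices $x\oplus x^{-1}$ with $x\in\conv\{x_j\}$. So one such $x$ satisfies $e^{-\tau}x\preceq y\preceq e^\tau x$, and \textbf{G.4} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
A \emph{game} consists of bits $b_1,\dots,b_m$ and a formula in conjunctive normal form. The bits are set in order, each either by a player who sees the earlier bits or by a fair coin. The \emph{value} of the game is the largest probability with which the player can satisfy the formula.

By Shamir (1992), every language in PSPACE has a public-coin interactive proof with perfect completeness and error at most $1/2$. Encode the final check of the verifier by clauses of length three, with auxiliary bits chosen last by the player. Then it is PSPACE-hard to distinguish games of value $1$ from games of value at most $1/2$. Now add an initial coin that decides whether all variables in the formula are negated. This preserves the value, and lets the player mirror a winning strategy. Hence, for clauses of length at most four, it is PSPACE-hard to distinguish:
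\begin{itemize}
\item[(Y)] some strategy always wins and makes each single $b_i$ uniformly distributed;
\item[(N)] the value is at most $1/2$.
\end{itemize}

To apply Theorem \ref{thm:univ}, we encode a game in a hull in such a way that the weight vector is known in advance.

\begin{prop}\label{prop:game}
For a game and a fixed $\varepsilon_0>0$, there are explicit real matrices $x_j,y\in\M_d$ and a weight vector $w^\circ$ with the following properties. The dimension, the number of matrices and their distances to $\Id$ are polynomial in the size of the game. In case (Y), some expression $\cE$ has $w(\cE)=w^\circ$ and $\delta(\cE(x),y)\le\varepsilon_0$. In case (N), $\delta(y,\conv\{x_j\})\ge2\sqrt d$.
\end{prop}

Assume the proposition. Apply Theorem \ref{thm:univ} with parameter $\varepsilon_0\le1/10$, and consider the point $\iota(y,w^\circ)$. In case (Y), its distance to $\conv\{a,b,c\}$ is at most $(1+\sqrt2)\varepsilon_0$. In case (N), its distance exceeds $1/2$, because $(5\varepsilon_0+1)\sqrt d<2\sqrt d$.

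The four matrices are obtained by exponentials and matrix powers, with condition numbers at most exponential in a polynomial. So they can be approximated within distance $\varepsilon_0$ by rational matrices in polynomial time. The two cases then have distance at most $5\varepsilon_0$ and at least $1/4$. Taking direct sums of $k$ copies multiplies both distances by $\sqrt k$. Suitable constants $\varepsilon_0$ and $k$ give Theorem \ref{thm:hard}. \qed

\subsection{Proof of Proposition \ref{prop:game}}
\paragraph{Weights and tests.}
Let $s\ge m$ bound the number of clauses, and put $K=10^4s^4$. The index $j$ ranges over $2m$ \emph{literals} $(i,\nu)$, meaning $b_i=\nu$, and $m+1$ \emph{clocks} $k=1,\dots,m+1$. For a weight vector $w$, put
\[
\mu=\sum_{i,\nu}w_{i,\nu},\qquad p_{i,\nu}=mw_{i,\nu}/\mu .
\]
Let $w^\circ$ give weight $1/(4m+2)$ to each literal and $1/(2m+1)$ to each clock. For each clock $k$, let $\mathcal F_k$ be the set of linear forms $f$ in the literal weights for which $f/\mu$ is one of the following:
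\begin{itemize}
\item $\pm(p_{i,0}+p_{i,1}-1)$, for $i\le m$;
\item $\pm(2p_{k,1}-1)$, if $k\le m$ and $b_k$ is a coin;
\item $1-\sum p_{i,\nu}$, with the sum over the literals of a clause, if $k=m+1$.
\end{itemize}
The coefficients of $f$ have modulus at most $2m$. Split them by sign to write $f=f^+-f^-$. A \emph{test} is one of the triples of linear forms
\begin{equation}\label{eq:tests}
(A,B,C)=(Kw_k,\,f^+,\,f^-),\quad f\in\mathcal F_k;\qquad(A,B,C)=(w_{i,0},\,w_{i,1},\,w_k),\quad i<k .
\end{equation}
In each test, the three forms have nonnegative coefficients and disjoint supports. Put $h=C-A-B$. Let $\lambda_j=1$ if $B(e_j)>0$, and $\lambda_j=0$ otherwise.

\paragraph{The matrices.}
For $\lambda\in\{0,1\}$, define a geodesic $t\mapsto\pi(\lambda,t)$ in $\M_2$ by
\[
\pi(\lambda,t)[v]=e^{-t}\,|v_1+\lambda e^{-\Lambda}v_2|^2+e^t|v_2|^2 .
\]
A direct computation gives
\begin{equation}\label{eq:close}
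\delta\big(\pi(0,t),\pi(1,t)\big)=2\sqrt2\operatorname{arsinh}\big(e^{-\Lambda-t}/2\big)\le2e^{-\Lambda}\qquad(t\ge0).
\end{equation}
The matrices $x_j$ and $y$ are block diagonal. For each test, $x_j$ has the block $\pi(\lambda_j,Lh(e_j))$, and $y$ has the block $\pi(0,Lh(w^\circ))$. In addition, $x_j$ has the block $\exp(L\diag e_j)$, and $y$ has the block $\exp(L\diag w^\circ)$. This fixes $d$. Put $r=2\sqrt d$, choose $\Lambda\ge1$ with $2e^{-\Lambda}(3m+2)\sqrt d\le\varepsilon_0$, and let $L=3K^2(r+\Lambda)$.

\paragraph{Case (Y).}
We describe an expression as a tree of unnormalized weight vectors, in which each node is the sum of its children. Play the winning strategy. For a history $a=(b_1,\dots,b_{k-1})$ of positive probability, let $u_k(a)$ give weight $\Pr(b_i=\nu\mid a)$ to the literal $(i,\nu)$, and weight $1$ to each of the clocks $k,\dots,m+1$. Let $u_k'(a)$ be the same vector without clock $k$. The root $u_1$ is proportional to $w^\circ$. We split according to
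\[
u_k(a)=e_k+u_k'(a),\qquad u_k'(a)=\sum_\nu\Pr(b_k=\nu\mid a)\,u_{k+1}(a,\nu)\quad(k\le m),
\]
and split $u_{m+1}'(a)$ into its $m$ literals, one at a time. After normalization, this is an expression $\cE$ of height at most $3m+1$, with $w(\cE)=w^\circ$. Since the strategy wins, $f(u_k'(a))\le0$ for all $f\in\mathcal F_k$.

Fix a test, and label the nodes as follows. For a test of the first kind in \eqref{eq:tests}, a node has label $0$ if it gives positive weight to clock $k$, and label $1$ otherwise. For a test of the second kind, the subtree rooted at $u_k(a)$ has label $a_i$, and all other nodes have label $0$. In both cases:
\begin{itemize}
\item the root has label $0$;
\item a leaf $j$ with $h(e_j)<0$ has label $\lambda_j$;
\item a node whose label differs from that of its parent has $h\ge0$.
\end{itemize}
For the last point, such a node is a clock $k'<k$ or a node $u_k'(a)$ in the first case, and a node $u_k(a)$ in the second.

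By \eqref{eq:close}, \textbf{G.1} and induction, a node of height $l$, label $\lambda$ and normalized weight $w$ evaluates in this block to within $2e^{-\Lambda}(l+1)$ of $\pi(\lambda,Lh(w))$. The diagonal block is reproduced exactly. Hence $\delta(\cE(x),y)\le\varepsilon_0$.

\paragraph{Case (N): an inequality for each test.}
Suppose that $\delta(\cE(x),y)\le r$ for some expression $\cE$. We show that the game has value greater than $1/2$. Let $(Z_t,W_t)$ be the process of Lemma \ref{lem:mart}. The diagonal block gives $\|W_0-w^\circ\|_\infty\le r/L$, and in particular $\mu(W_0)\ge1/4$.

Fix a test. In its block, let $\beta_0,\beta_1,\beta_2$ be the convex functions $\log x[v]$ for $v=(1,0)$, $(0,e^\Lambda)$ and $(1,-e^\Lambda)$. The first vector is the sum of the other two, so $\beta_0\le\max(\beta_1,\beta_2)+2$. Evaluating at the $x_j$ and using \eqref{eq:jensen} gives
\begin{align*}
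\beta_0(Z_t)&\le L(A+B-C)(W_t),\\
\beta_1(Z_t)&\le L(C-A+B)(W_t)+2\Lambda+1,\\
\beta_2(Z_t)&\le L(C+A-B)(W_t)+2\Lambda+1.
\end{align*}
These inequalities combine to
\[
\beta_0(Z_t)\le-Lh(W_t)-2L\big(\min(A,B)-C\big)_+(W_t)+2\Lambda+3 .
\]
On the other hand, $\beta_0(Z_0)\ge-Lh(w^\circ)-r\ge-Lh(W_0)-2Kr$, because the absolute coefficients of $h$ sum to at most $2K-1$. By optional stopping, every stopping time $T\le\zeta$ satisfies
\begin{equation}\label{eq:loss}
\E\big(\min(A,B)-C\big)_+(W_T)\le\frac{2Kr+2\Lambda+3}{2L}\le\frac1K .
\end{equation}

\paragraph{Case (N): reading off the bits.}
Let $T_k$ be the first time at which $Kw_k\le2m\mu$ holds for $w=W_t$, or $T_k=\zeta$ if there is no such time. This inequality fails at time $0$. By continuity, at time $T_k$ we have $Kw_k\ge2m\mu\ge f^+$, and $w_k/\mu=2m/K$ unless $\mu=0$.

Let $Q$ be the probability measure with density $\mu(W_\zeta)/\mu(W_0)$. Under $Q$, the process $\mu(W_t)$ stays positive, and each $p_{i,\nu}(t):=p_{i,\nu}(W_t)$ is a bounded martingale. Applying \eqref{eq:loss} at $T_k$ to the two kinds of tests gives
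\[
\E_Q(f/\mu)_+(W_{T_k})\le\frac4K\quad(f\in\mathcal F_k),\qquad\E_Q\min_\nu p_{i,\nu}(T_k)\le\frac{4m+2m^2}K\quad(i<k).
\]
For $i<k$, let $b_i^k\in\{0,1\}$ maximize $\nu\mapsto p_{i,\nu}(T_k)$. With $\xi=14m^2/K$, the last two bounds imply
\begin{equation}\label{eq:round}
\E_Q\big|p_{i,\nu}(T_k)-\mathbf 1\{b_i^k=\nu\}\big|\le\xi\quad(i<k),\qquad\E_Q\big|p_{k,1}(T_k)-\tfrac12\big|\le\xi\quad(b_k\text{ a coin}).
\end{equation}
Put $b=b^{m+1}$. By \eqref{eq:round} and the clause forms in $\mathcal F_{m+1}$, each clause fails at $b$ with probability at most $5\xi$. So $b$ satisfies the formula with probability at least $1-5s\xi$.

\paragraph{Case (N): the coins are almost fair.}
Fix a coin $b_k$, and write $T=T_k$, $T'=T_{m+1}$ and $\Omega=\{T\le T'\}$. By optional sampling and \eqref{eq:round},
\[
\tfrac12Q(\Omega^c)\le\E_Q\big[|p_{k,1}(T')-\tfrac12|;\Omega^c\big]+\E_Q|p_{k,1}(T')-b_k|\le2\xi .
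\]
For $i<k$, we have $|b_i-b_i^k|=(1-2b_i^k)(b_i-b_i^k)$. Both $\Omega$ and $b_i^k$ are determined at time $T$, and on $\Omega$ the conditional mean of $p_{i,1}(T')$ at that time is $p_{i,1}(T)$. So \eqref{eq:round} gives $Q(\Omega\cap\{b_i\ne b_i^k\})\le2\xi$. In the same way, every $g:\{0,1\}^{k-1}\to[-1,1]$ satisfies $|\E_Q[g(b^k)(b_k-\frac12);\Omega]|\le2\xi$. Combining these three estimates,
\begin{equation}\label{eq:fair}
\big|\E_Q\big[g(b_1,\dots,b_{k-1})(b_k-\tfrac12)\big]\big|\le(2k+2)\xi\le4m\xi .
\end{equation}

Let $V_k$ be the value of the game that remains after the moves $b_1,\dots,b_k$. If the player sets $b_k$, then $V_k\le V_{k-1}$. If $b_k$ is a coin, then $V_k-V_{k-1}=g(b_1,\dots,b_{k-1})(b_k-\frac12)$ for some $g$ with $|g|\le1$. Summing over $k$ and using \eqref{eq:fair},
\[
V_0\ge\E_QV_m-4m^2\xi\ge1-9s^2\xi>\tfrac12 .
\]
This contradicts (N), and proves the proposition. \qed

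\end{document}
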